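# Optimal All-To-All Broadcast In k-ary n-dimensional Tori For Every Packet Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an all-to-all broadcast, the data of each node of a network must reach all the other nodes. This paper considers k-ary n-dimensional tori, whose sides are all equal, in the all-port, full-duplex, store-and-forward model. Each node owns M indivisible pieces of data, and a link carries at most p pieces per step. The minimum number of steps is determined for all k ≥ 2 and all n, M, p ≥ 1. It is attained by a broadcast which also minimizes the total load, uses only shortest paths and delivers no duplicate. All links are equally loaded at every step, except for at most one step where their loads differ by one piece. As a consequence, for k ≥ 3, M = 1 and unbounded packets, a duplicate-free, shortest-path, perfectly balanced broadcast in diameter many steps exists if and only if 2n divides kⁿ − 1, provided that pieces may wait in the nodes.

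## I. INTRODUCTION

The processors of a distributed-memory computer cooperate through an interconnection network, and the torus is a common choice for this network. Much of its traffic comes from collective operations. One of the heaviest is all-to-all broadcast, also called gossiping or allgather, which is used whenever a distributed vector or a global state has to be replicated on every processor.

Two quantities govern the duration of this operation. The number of steps measures the start-up cost. The total load, obtained by adding the largest packet size of each step, measures the transmission cost. A machine may also limit the size of a packet, and the data can be divided only down to some granularity.

Jung and Sakho [1] ask for a broadcast which delivers no duplicate, follows shortest paths, balances the links at each step and ends in diameter many steps. Their theorem states that a k-ary n-dimensional torus has such a broadcast exactly when k is odd and n is a power of 2. They leave open the best broadcast on the other tori.

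The purpose of this paper is to find the best broadcast for every arity k, dimension n, number M of pieces per node and packet size p. Let $d$ be the degree of the torus, $D$ its diameter and $B_s$ the number of nodes within distance $s$ of a node. In the all-port, full-duplex, store-and-forward model, we prove that the minimum number of steps and the minimum total load are respectively

$$\max_{0\le s<D}\left(s+\left\lceil \frac{M(k^n-B_s)}{dp}\right\rceil\right)\qquad\text{and}\qquad\left\lceil\frac{M(k^n-1)}{d}\right\rceil ,$$

and that a single broadcast attains both. It also follows that the condition of [1] is no longer necessary once a piece may wait in a node.

Section II reviews earlier results. Section III describes the model and gives the lower bounds. Section IV studies the orbits of a rotation of the torus. Section V uses these orbits to build the broadcast and proves its optimality. Section VI concludes.

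## II. RELATED WORKS

Earlier results in this model fall into two classes, corresponding to the two extreme packet sizes.

In the first class, a packet holds a single message, that is, $M=p=1$. Bertsekas et al. [2] attain the bound $\lceil (k^n-1)/d\rceil$ on hypercubes; see also Faber [3]. Bermond, Kodate and Pérennes [4] attain it on tori by means of complete rotations, and Fragopoulou and Akl [5] use a similar notion. Lichiardopol showed that the nodes with short orbits under a complete rotation do not disconnect the torus. An account of these works is given in [6].

In the second class, messages are combined into large packets and are often split as well. Hypercubes are treated in [7] and [8], and near-optimal algorithms for tori are given in [9]. Zhao et al. [10] obtain both diameter many steps and the optimal total load on all tori, even with unequal sides, when the data can be split freely and packets are unbounded. The result of [1] concerns unbounded packets and unsplit data. For the related all-reduce operation, Lu et al. [11] study the effect of the number of pieces and observe that waiting can lower the load.

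For tori with equal sides, the theorem of Section V contains both extremes, the second being obtained with $M=d$ and $p$ large. It also covers every intermediate packet size and granularity. To our knowledge, the exact optimum was not known in this generality, nor for unsplit data with unbounded packets and general k and n.

Several tools are borrowed. Translating one broadcast tree to all sources, grouping nodes by rotation, and assigning directions cyclically to short orbits come from [2]–[5]. Lemma 2 is a shortest-path form of the properties of short orbits used there. The scheduling rule is a variant of Hu's critical-path rule [12], and Lemma 5 is the usual kind of argument for that rule. The new part is the insertion of the short orbits into such a schedule without the loss of a step or of a unit of load.

## III. PROBLEM DESCRIPTION

This section fixes the model, proves the lower bounds and reduces the problem to a broadcast from one node.

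### A. Definitions

*1) k-ary n-dimensional torus:* For $k\ge2$ and $n\ge1$, the nodes are the $N=k^n$ elements of $\mathbb Z_k^n$. The set of *directions* is $\Delta=\{\pm e_1,\dots,\pm e_n\}$. Its size $d$ is $2n$ if $k\ge3$ and $n$ if $k=2$. There is a directed link from $x$ to $x+g$ for each node $x$ and each $g\in\Delta$.

*2) Levels:* For $a\in\mathbb Z_k$, let $|a|$ be its distance to 0 on the ring. The *level* of $x$ is $\sum_i|x_i|$, its distance to the node 0. A neighbour of $x$ is a *predecessor* if its level is smaller and a *successor* if its level is larger. We put $m=\lfloor k/2\rfloor$, so that the diameter is $D=nm$. The number of nodes of level at most $s$ is $B_s$.

*3) All-to-all broadcast:* Each node starts with $M$ pieces of equal size, numbered $0,\dots,M-1$, and must obtain the pieces of all the other nodes. At each step, every directed link may carry up to $p$ pieces which its sender held before that step. Pieces can be stored and copied, but are neither split nor encoded. Unbounded packets correspond to $p$ large.

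*4) Load:* The load of a link at a step is the number of pieces it carries. The *total load* $L$ is the sum, over the steps, of the largest link load. A step is *balanced* if all links have the same load. With a start-up time $\alpha\ge0$ and a time $\beta\ge0$ per piece, a broadcast of $T$ steps lasts $\alpha T+\beta L$.

### B. Properties

Let

$$u_s=\left\lceil \frac{M(N-B_s)}{d}\right\rceil,\qquad T^*=\max_{0\le s<D}\left(s+\left\lceil \frac{u_s}{p}\right\rceil\right).$$

Note that $\lceil u_s/p\rceil=\lceil M(N-B_s)/(dp)\rceil$.

**Proposition 1:** Every all-to-all broadcast satisfies $T\ge T^*$ and $L\ge u_0$.

Proof: Let $s<D$. The node 0 needs $M(N-B_s)$ pieces from nodes of level greater than $s$. None of them arrives during the first $s$ steps, and at most $dp$ arrive at each later step. This gives the first bound. The same node needs $M(N-1)$ pieces in all and receives at most $dL$, which gives the second. ∎

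An *item* is a pair $(x,c)$ with $x\ne0$ and $0\le c<M$. It stands for the delivery to $x$ of piece $c$ of the node 0, and its level is that of $x$. A *template* assigns to each item $(x,c)$ a step and a direction $g$ such that:

- $x-g$ is a predecessor of $x$;
- if $x-g\ne0$, the item $(x-g,c)$, called the *supplier* of $(x,c)$, has an earlier step.

**Proposition 2:** A template yields an all-to-all broadcast along shortest paths and without duplicates. The load of each link of direction $g$ at step $t$ is the number of items with direction $g$ and step $t$.

Proof: For each item $(x,c)$ of direction $g$ and step $t$, and each node $v$, send piece $c$ of $v$ from $v+x-g$ to $v+x$ at step $t$. The sender already holds this piece. Every node other than $v$ receives it exactly once, from a node nearer to $v$. As $v$ varies, the item uses each link of direction $g$ once. ∎

## IV. MATHEMATICAL FOUNDATIONS

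This section arranges the nodes into a tree of rotation orbits. A ring of four nodes is the product of two edges, so the 2-ary torus of even dimension $n$ is the 4-ary torus of dimension $n/2$. We therefore assume that $n$ is odd when $k=2$.

### A. Definitions

*1) Rotations:* Let $\rho(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1})$. This linear automorphism has order $d$, preserves levels and permutes $\Delta$ in a single cycle. Its powers are the *rotations*. Only the identity rotation fixes a direction.

*2) Regular and degenerate nodes:* A nonzero node, or its orbit under the rotations, is *regular* if this orbit has $d$ elements, and *degenerate* otherwise. The nodes of level 1 form the regular orbit $\Delta$.

For a prime $q$ dividing $d$, let $\theta_q=\rho^{d/q}$. Every degenerate node is fixed by some $\theta_q$.

- If $q$ is odd, $\theta_q$ permutes the coordinates in cycles of length $q$, with some changes of sign. In a node fixed by $\theta_q$, each absolute value thus occurs a multiple of $q$ times.
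- If $q=2$, then $k\ge3$ and $\theta_2x=-x$. We regard each coordinate as a cycle of $\theta_2$. A nonzero node fixed by $\theta_2$ is *central*. Such nodes exist only for even $k\ge4$, and their coordinates belong to $\{0,m\}$.

*3) The distance δ:* Remove the links joining two nodes of the same level, and let $\delta$ be the distance in the remaining graph. This graph is a product of $n$ rings or of $n$ paths. Hence $\delta(x,y)=\sum_i\delta_1(x_i,y_i)$, where $\delta_1$ is the distance in one factor and $\delta_1(-a,-b)=\delta_1(a,b)$. If $x$ and $y$ have the same level, $\delta(x,y)$ is even.

### B. Properties

**Lemma 1:** Let $x\ne y$ be degenerate nodes of the same level. Then $\delta(x,y)\ge4$. If neither is central, $\delta(x,y)\ge6$.

Proof: There are two cases.

*Case 1*: some $\theta_q$ fixes both nodes. If $q$ is odd, $\delta_1(x_i,y_i)$ is constant on each cycle of $\theta_q$. Then $\delta(x,y)$ is a positive even multiple of $q$, hence at least 6. If $q=2$, the nodes are central and have equally many nonzero coordinates. They differ in at least two coordinates, so $\delta(x,y)\ge2m\ge4$.

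*Case 2*: no $\theta_q$ fixes both nodes. We may suppose that $\theta_qx=x$ and $\theta_ry=y$ for primes $q<r$. The equation $\theta_qz=z$ consists of one separate condition for each cycle of $\theta_q$, and $y$ violates one of these conditions. The map $\theta_r$ fixes $y$, commutes with $\theta_q$ and permutes the cycles of $\theta_q$ in orbits of length $r$. So $y$ violates the conditions of at least $r$ cycles, and differs from $x$ on each of them.

Thus $\delta(x,y)\ge r\ge3$. If $x$ is not central, then $q\ge3$ and $r\ge5$. Both claims follow because $\delta(x,y)$ is even. ∎

**Lemma 2:** All the predecessors of a degenerate node are regular. Every node of level at least 2 has a regular predecessor.

Proof: Two predecessors of a node are at $\delta$-distance 2, so by Lemma 1 at most one of them is degenerate. Let $x$ be degenerate, hence of level at least 2, and let $\theta$ be a nontrivial rotation fixing $x$. If a predecessor $x-g$ were degenerate, $x-\theta g$ would be a second degenerate predecessor. This proves the first claim.

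For the second claim, it remains to consider a node of level at least 2 with only one predecessor. This predecessor has the form $ae_i$ with $0<|a|<k/2$. Since $a\ne-a$, a rotation which fixes $ae_i$ also fixes $e_i$, and so is the identity. ∎

Let $x-g$ be a predecessor and $x+h$ a successor of $x$, where $g$ and $h$ affect different coordinates. We call $x'=x-g+h$ a *cousin* of $x$. The nodes $x$ and $x'$ have the same level and the common predecessor $x-g$, and $\delta(x,x')=2$. By Lemma 1, the cousins of a degenerate node are regular.

**Lemma 3:** In each degenerate orbit of level less than $D$, one can choose a node and a cousin of this node so that the chosen cousins lie in distinct orbits.

Proof: Let $x$ be degenerate of level less than $D$, and let its stabilizer have order $f\ge2$. Consider the set of directions $g$ for which $x-g$ is a predecessor, and the set of directions $h$ for which $x+h$ is a successor. Both sets are nonempty and the stabilizer acts freely on them. Each thus has at least $f$ elements.

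Given $g$, at most one $h$ affects the same coordinate, since this coordinate of $x$ is nonzero. If $f=2$, there is no such $h$, because $x$ is central and this coordinate equals $m$. So each $g$ can be completed by at least two directions $h$. Distinct pairs $(g,h)$ give distinct cousins. Therefore $x$ has at least $2f$ cousins.

We next show that a node $x'$ is a cousin of at most two degenerate nodes. Any two such nodes are at $\delta$-distance at most 4, so at most one of them is not central. Suppose that one of them, $x$, is central. Then $x'$ has exactly two coordinates outside $\{0,m\}$. One has absolute value $m-1$, where $x$ has $m$. The other has absolute value 1, where $x$ has 0.

*Case 1*: $k\ge6$. Then $x'$ determines $x$, and the claim holds.

*Case 2*: $k=4$. There are at most two choices for $x$, and the level is even. In a noncentral degenerate node of even level, the number of odd coordinates is positive, even and divisible by an odd prime, hence at least 6. The node $x'$ has two odd coordinates, so it differs from such a node in at least four coordinates and cannot be its cousin. The claim holds again.

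Form a bipartite multigraph on the degenerate orbits of level less than $D$ and the regular orbits. It has one edge for each rotation orbit of pairs $(x,x')$, where $x$ is degenerate and $x'$ is a cousin of $x$. A degenerate orbit has degree at least $2f/f=2$, and a regular orbit has degree at most 2. By Hall's theorem, some matching covers the degenerate orbits. ∎

Suppose that each regular node $x$ is given a predecessor $\varphi(x)$, regular or zero, with $\varphi(\rho x)=\rho\varphi(x)$. This amounts to one free choice in each regular orbit. The regular orbits then form a tree rooted at $\Delta$, in which the parent of $O$ is $\varphi(O)$.

**Lemma 4:** One can choose $\varphi$, and for each degenerate orbit $X$ a regular orbit $Y(X)$ of predecessors of nodes of $X$, so that:

a) if $X$ has level less than $D$, then $Y(X)$ is not a leaf;

b) for each $X$ of level $D$, apart from at most one *exceptional* orbit, there is a leaf $Y'(X)$ with the same parent as $Y(X)$. The orbits $Y'(X)$ are distinct from one another and from all the orbits $Y(\cdot)$.

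Proof: For each $X$ of level less than $D$, take the node $x$ and the cousin $x'=x-g+h$ given by Lemma 3. Put $\varphi(x')=x-g$, and let $Y(X)$ be the orbit of $x-g$, which is regular by Lemma 2. This gives a).

If $k$ is even, level $D$ has only one node. If this node is degenerate, we declare its orbit $X$ exceptional and choose $Y(X)$ arbitrarily.

Now let $k$ be odd, and suppose that level $D$ contains a degenerate node. No node is central, so $n$ has an odd prime factor and $n\ge3$. Each node of level $D$ has all its coordinates equal to $\pm m$, and has one predecessor per coordinate. A node of level $D-1$ has exactly one coordinate of absolute value $m-1$, so it is regular. Consequently $\varphi$ has not yet been prescribed at levels $D-1$ and $D$. By Lemma 1, a node of level $D-1$ has at most one degenerate successor.

Let $x'$ be regular of level $D$. Suppose that two of its predecessors have degenerate successors. These successors are at $\delta$-distance at most 4, so they coincide by Lemma 1. The resulting node agrees with $x'$ outside coordinate $i$ for two different values of $i$. It therefore equals $x'$, a contradiction. We can thus choose for $\varphi(x')$ a predecessor with no degenerate successor. All orbits of predecessors of degenerate nodes of level $D$ are then leaves.

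Let $x$ belong to a degenerate orbit $X$ of level $D$. Its stabilizer has odd order $f$, which divides $n$. A rotation which maps one predecessor of $x$ to another fixes $x$, their only degenerate successor. The $n$ predecessors of $x$ therefore lie in exactly $n/f$ orbits.

*Case 1*: $f<n$. Choose predecessors $y$ and $y'$ in different orbits, and call these orbits $Y(X)$ and $Y'(X)$. Lowering both of the coordinates concerned gives a common predecessor $z$ of $y$ and $y'$. It is nonzero because $n\ge3$, and regular because the absolute value $m-1$ occurs in it exactly twice. Put $\varphi(y)=\varphi(y')=z$.

*Case 2*: $f=n$. The stabilizer is the unique group of $n$ rotations. Since $n$ is odd, it is transitive on the coordinates, so $x$ is determined by $x_1=\pm m$. These two nodes are opposite and form one orbit. We declare it exceptional and choose $Y(X)$ arbitrarily.

An orbit of level $D-1$ precedes at most one degenerate orbit. So these choices do not conflict, and the orbits are distinct as required. The remaining values of $\varphi$ are chosen by Lemma 2, with $\varphi=0$ on $\Delta$. ∎

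## V. CHARACTERIZATION OF THE OPTIMALITY

We now build a template which meets both bounds of Proposition 1. The items are first grouped into units, each using a direction at most once. At most $p$ units are then executed at each step.

*1) Items of degenerate nodes:* Take the degenerate orbits in order of nondecreasing level. For an orbit $X$ of size $\nu$, choose $x\in X$ and a predecessor $y\in Y(X)$ of $x$. Append to a list the items

$$(\rho^rx,\lfloor r/\nu\rfloor)\ \text{ with direction }\ \rho^r(x-y),\qquad 0\le r<M\nu. \tag{1}$$

Each item of $X$ appears once. By rotating the pair $(x,y)$, we can prescribe the first direction of each orbit. We do this so that, along the whole list, each direction is the image under $\rho$ of the previous one.

*2) Blocks:* An item $(x,c)$ with $x$ regular receives the direction $x-\varphi(x)$. Let $\sigma(x)\in\Delta$ be the node of level 1 reached from $x$ by iterating $\varphi$. Since $\sigma(\rho x)=\rho\sigma(x)$, the map $\sigma$ is a bijection from each regular orbit to $\Delta$. Given permutations $\lambda_g$ of $\{0,\dots,M-1\}$ for $g\in\Delta$, define the *blocks*

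$$[O,w]=\{(x,\lambda_{\sigma(x)}(w)) : x\in O\},\qquad O\text{ regular},\quad 0\le w<M.$$

They partition the items of the regular nodes, and each block uses every direction once. For $O\ne\Delta$, the suppliers of $[O,w]$ lie in $[\varphi(O),w]$, which we call its parent. The blocks thus form a forest made of $M$ copies of the tree of Lemma 4.

If there is no exceptional orbit, the $\lambda_g$ are arbitrary. Otherwise, let $X$ be the exceptional orbit, with $y$ and $\nu$ as in (1), and require

$$\lambda_{\sigma(\rho^ry)}(\lfloor r/d\rfloor)=\lfloor r/\nu\rfloor,\qquad 0\le r<M\nu .$$

Two values of $r$ which concern the same permutation differ by a nonzero multiple of $d$, and $d>\nu$. They give different arguments and different images, so such permutations exist.

The supplier of item number $r$ of $X$ now lies in $[Y(X),\lfloor r/d\rfloor]$. Whenever $d$ items of $X$ have the same value $w=\lfloor r/d\rfloor$, we remove them from the list and make them a new block of level $D$, a child of $[Y(X),w]$. This block uses every direction once, and the directions in the list remain cyclic. The suppliers of the items of $X$ still in the list lie in a single block.

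*3) Bundles and units:* Starting from its end, cut the remaining list into *bundles* of $d$ consecutive items. The bundle at the head of the list may be shorter. The level of a bundle is the largest level of its items. Blocks and bundles are called *units*. A leaf of the forest is *marked* if it contains the supplier of an item of a bundle.

**Property 1:** Every unit uses each direction exactly once, except for the short bundle, which uses each direction at most once. There is a short bundle if and only if $d$ does not divide $M(N-1)$.

**Property 2:** Exactly $u_s$ units have level greater than $s$.

Indeed, there are $M(N-B_s)$ items of level greater than $s$. Those in blocks fill whole blocks, and the others form a final segment of the list, which was cut from its end.

**Property 3:** Marked leaves have level $D-1$. All but at most one of them have a *companion*, which is an unmarked leaf with the same parent. Distinct marked leaves have distinct companions.

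The first statement follows from Lemma 4 a). The exceptional orbit gives at most one marked leaf. Every other marked leaf has the form $[Y(X),w]$, and by Lemma 4 b) we can take $[Y'(X),w]$ as its companion.

*4) The schedule:* Give the priority $\pi=0$ to unmarked leaves and $\pi=1/2$ to marked leaves. The priority of any other block is 1 plus the largest priority of its children. A block is *ready* at step $t$ if it has not been executed earlier, and either it is a root or its parent was executed before step $t$. At step $t$:

- execute $p$ ready blocks of highest priority, or all the ready blocks if there are fewer than $p$;
- then execute pending bundles of level at most $t$, until the step has $p$ units or no such bundle is left.

Ties are broken arbitrarily. Three facts follow directly from these definitions. A block of level $\ell$ is not executed before step $\ell$. Blocks which are ready at the same step have disjoint subtrees. For $a\in\{0,1/2\}$ and an integer $j\ge1$, a block of priority at least $a+j$ has a descendant $j$ generations below it with priority at least $a$.

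**Lemma 5:** Let $a\in\{0,1/2\}$. Suppose that step $t$ executes fewer than $p$ blocks of priority at least $a$. Then all blocks of priority at least $a$ and level at most $t$ are executed by the end of step $t$.

Proof: By the hypothesis, fewer than $p$ blocks of priority at least $a$ are ready at step $t$, and all of them are executed. Let $V$ be a counterexample of smallest level. It is not ready at step $t$, so it has a parent. By minimality, this parent is executed exactly at step $t$.

The block $V$ has fewer than $t$ proper ancestors. Hence there is a last step $t'<t$ which executes none of them. Let $U$ be the ancestor nearest to the root among those still pending at step $t'$. It is ready at that step but is not executed. Each of the steps $t'+1,\dots,t$ executes one ancestor of $V$, so $\pi(U)\ge a+t-t'$.

Step $t'$ therefore executes $p$ blocks of priority at least $a+t-t'$. Each has a descendant of priority at least $a$ lying $t-t'$ generations below it, and this descendant cannot be executed before step $t$. On the path to it, some block of priority at least $a$ is ready at step $t$. This gives $p$ distinct such blocks, a contradiction. ∎

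**Lemma 6:** If a step $t\ge D$ executes fewer than $p$ blocks, every marked leaf is executed before step $t$.

Proof: By Lemma 5 with $a=0$, all blocks are executed by the end of step $t$. Suppose that a marked leaf $V$ is executed at step $t$.

Every companion is then executed at step $t$ too. Otherwise, some companion is executed at a step $t''$ with $D-1\le t''<t$. That step executes fewer than $p$ blocks of priority at least $1/2$, and Lemma 5 implies that $V$ is executed by step $t''$, which is false.

The path from the root to $V$ has $D-1<t$ blocks. Let $t'$ be the last step before $t$ which executes none of them, and put $j=t-t'$. The first block $U$ of this path still pending at step $t'$ is ready but is not executed. As $V$ lies $j-1$ generations below $U$, we have $\pi(U)\ge j-1/2$. So step $t'$ executes $p$ blocks of priority at least $j-1/2$. Let $W$ be one of them.

*Case 1*: $\pi(W)\ge j$. Then $W$ has a descendant $j$ generations below it, which must be executed exactly at step $t$.

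*Case 2*: $\pi(W)=j-1/2$. Then the subtree of $W$ contains a marked leaf. For all such $W$ but at most one, this leaf has a companion, which is executed at step $t$. The companion lies in the subtree of $W$, unless the marked leaf is $W$ itself. In that event the companion is itself ready at step $t'$. Having priority 0, it is then different from $U$ and from the blocks executed at step $t'$.

We have found at least $p-1$ blocks executed at step $t$. These blocks and $V$ lie in the subtrees of pairwise distinct blocks ready at step $t'$, so they are all distinct. Step $t$ thus executes at least $p$ blocks, a contradiction. ∎

**Lemma 7:** The schedule is a template, and it has at most $T^*$ steps.

Proof: The suppliers of a block lie in its parent, which is executed earlier. Consider an item of level $\ell$ in a bundle executed at step $t$. Then $\ell\le t$, and step $t$ executes fewer than $p$ blocks. The supplier of the item lies in a block $P$ of level $\ell-1$. If $P$ has a child, this child is executed by step $t$ according to Lemma 5, so $P$ is executed before step $t$. Otherwise $P$ is a marked leaf. Then $\ell=D$ by Property 3, and Lemma 6 gives the same conclusion. The schedule is therefore a template.

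Let $T$ be its last step. Let $s$ be the last step before $T$ which executes fewer than $p$ units, with $s=0$ if there is none. By Lemma 5 and the rule for bundles, all units of level at most $s$ are executed by the end of step $s$. Each of the steps $s+1,\dots,T-1$ executes $p$ units, and step $T$ executes at least one. Property 2 gives

$$u_s\ge p(T-1-s)+1 .$$

Hence $s<D$ and $T\le s+\lceil u_s/p\rceil\le T^*$. ∎

These lemmas lead to the main result.

**Theorem:** Let $k\ge2$ and $n,M,p\ge1$. In the model of Section III, the k-ary n-dimensional torus has an all-to-all broadcast such that:

a) the number of steps is $\displaystyle T^*=\max_{0\le s<D}\left(s+\left\lceil\frac{M(k^n-B_s)}{dp}\right\rceil\right)$;

b) the total load is $\displaystyle\left\lceil\frac{M(k^n-1)}{d}\right\rceil$;

c) each piece reaches each other node exactly once, along a shortest path;

d) all steps are balanced if $d$ divides $M(k^n-1)$. Otherwise exactly one step is not balanced, and its link loads differ by at most one.

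The values in a) and b) are the minima over all all-to-all broadcasts. Hence this broadcast minimizes $\alpha T+\beta L$ for all $\alpha,\beta\ge0$.

Proof: Apply Proposition 2 to the template of Lemma 7. This gives c), and Property 1 gives d). By the same property, the largest link load at a step is the number of units executed at that step. It is thus at most $p$, and the total load is $u_0$ by Property 2. The number of steps is at most $T^*$ by Lemma 7. Proposition 1 supplies the matching lower bounds. ∎

**Corollary 1:** An all-to-all broadcast in $D$ steps exists if and only if $p\ge u_s/(D-s)$ for all $0\le s<D$. It can then be chosen to satisfy b), c) and d).

Proof: The term $s=D-1$ shows that $T^*\ge D$, and the stated inequalities are equivalent to $T^*\le D$. ∎

**Corollary 2:** Let $k\ge3$ and $M=1$, and let packets be unbounded. A broadcast in $D$ balanced steps, along shortest paths and without duplicates, exists if and only if $2n$ divides $k^n-1$.

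Proof: Such a broadcast shares $N(N-1)$ transmissions equally among $2nN$ links, so the condition is necessary. It is sufficient by Corollary 1. ∎

Corollary 2 uses the criteria of [1] but reaches a different conclusion. The argument of [1] supposes in addition that a piece arrives at distance $t$ exactly at step $t$. The last step then brings each node $2^n$ pieces if $k$ is odd, and one piece if $k$ is even. This step can be balanced only if $k$ is odd and $n$ is a power of 2. Waiting removes this obstruction. For instance, Corollary 2 applies in every dimension $n$ when $k\equiv1 \pmod{2n}$.

As an example, take $k=7$, $n=3$ and $M=1$. The levels 1 to 9 have 6, 18, 38, 60, 72, 68, 48, 24 and 8 nodes. The degenerate nodes are $\pm(a,-a,a)$ for $a=1,2,3$, and their six items form one bundle of level 9. With unbounded packets, the nine steps are balanced, with link loads 1, 3, 6, 10, 12, 11, 8, 4 and 2. For $p=1,2,4,8$, the minimum numbers of steps are 57, 29, 16 and 9. The total load is 57 in every case.

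## VI. CONCLUSION

In the all-port, full-duplex, store-and-forward model, the two counting bounds for all-to-all broadcast are exact on every k-ary n-dimensional torus, for every packet size and every number of pieces per node. One broadcast attains both bounds, so there is no trade-off between the number of steps and the total load. This settles the cases left open in [1], where k is even or n is not a power of 2.

The construction relies on a rotation, and so on the equality of the sides of the torus. The lower bounds also hold for tori with unequal sides, and it remains to be decided whether they are always attained there.
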